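# Random Projections, Random Walks, and Private Cut Queries in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a curator can publish a differentially private (DP) summary of a graph that answers all cut queries at once. For every fixed $\beta>0$ and all sufficiently large $n$, we give an $(\varepsilon,\exp(-n^{c}))$-DP sanitizer for simple graphs with $n$ vertices and $m$ edges, where $\varepsilon\le1$ and $c=c(\beta)>0$. With high probability it performs $O((m+n)n^\beta)$ real operations, and its summary determines every cut $(S,\bar S)$ with relative error $n^{-c}$ and additive error $n^\beta|S|/\varepsilon$. The guarantee is spectral, and each query takes time $O(n^{1+\beta})$. Arbitrary nonnegative weights cost a further factor $1/\varepsilon$ in the curator's time.

The sanitizer alternates random projection with sparsification. A noisy projection identifies the pairs of vertices that a short random walk is likely to join. On those pairs, sampled walks can be published without noise. The other sampled walks form a new sparse graph that mixes better, and we recurse on it.

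The summary is an implicit linear operator rather than a synthetic graph. The result is asymptotic, and its constants deteriorate quickly as $\beta$ decreases.

**Keywords.** Differential privacy, Cut queries, Graph sparsification, Random projections, Random walks.

## 1 Introduction

A social network has far fewer edges than pairs of users. Its owner can afford a few passes over the edges, but not a computation that visits every pair. This paper asks whether such a curator has to give up accuracy in order to protect privacy.

**Motivation of our Problem.** Upadhyay [22] argued that the running time of the curator is a design parameter of the same standing as privacy and utility. He sought a sanitizer for cut queries that is fast on sparse graphs and as accurate as the Johnson-Lindenstrauss (JL) sanitizer of Blocki et al. [3]. His proposal was to combine random projections with graph sparsification.

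The JL sanitizer answers a fixed cut $(S,\bar S)$ with small relative error and additive error about $|S|$. If all cuts must be right at once, the additive error grows to about $|S|\sqrt n$, which is no better than adding noise to every pair [10]. Recent polynomial-time sanitizers reach additive error $\tilde O(n)$ on all cuts [8, 16]. That bound does not shrink with $|S|$, and those results do not give almost linear time.

Ideally, the time would be proportional to the number of edges and the additive error to $|S|$, for all $S$ simultaneously.

**Our Contributions.** We achieve both up to a factor $n^\beta$. Write $L_G$ for the Laplacian of $G$, and $\pm A\preceq B$ for $-B\preceq A\preceq B$.

**Theorem 1.** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $\varepsilon\in(0,1]$. There is an $(\varepsilon,\exp(-n^c))$-DP sanitizer for simple $n$-vertex graphs. On a graph $G$ with $m$ edges, with probability at least $1-1/n$, it runs in time $O((m+n)n^\beta)$ and outputs $O(n^{1+\beta})$ numbers describing a symmetric matrix $M$ with*

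$$\pm(M-L_G)\preceq n^{-c}\,(L_G+\tau I),\qquad \tau=n^\beta/\varepsilon. \tag{1}$$

*From this description, $M$ can be multiplied by any vector in time $O(n^{1+\beta})$.*

Time counts operations on real numbers, including draws from standard distributions. The theorem has the following consequences.

1. Every cut value $\Phi_G(S)$ is answered within $n^{-c}\Phi_G(S)+\tau|S|$. There is no limit on the number of queries, and they may be chosen adaptively.
2. Letting $\beta$ tend to zero slowly gives time $(m+n)n^{o(1)}$, relative error $o(1)$, additive error $n^{o(1)}|S|/\varepsilon$, and $\delta=n^{-\omega(1)}$.
3. The same summary answers $(S,T)$-cut queries (Section 4.4), and the sanitizer extends to weighted graphs (Section 5).

*Remark 1.* Our proof gives $c=\exp(-O(\beta^{-2}\log(2/\beta)))$, and $n_0$ is correspondingly large. We do not claim that the sanitizer is practical.

**Overview of our Techniques.** Let $W$ be the weighted graph of random walks of a fixed odd length $\ell$. An estimate of its Laplacian yields an estimate of $L_G$, by taking an $\ell$-th root. The graph $W$ is dense, but sampling its edges is cheap.

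A noisy random projection of the walk distributions estimates all entries of $W$ to a common additive accuracy. It divides the pairs publicly into *heavy* and *light* pairs. We never list these pairs; we only classify the endpoints of sampled walks. One input edge changes each heavy entry by a tiny fraction of its value. For this reason a Poisson sample of the heavy part is private as it stands.

The sample of the light part stays secret and becomes the next input. Sampling makes its entries large again, so entry size cannot measure progress. However, the sampling error is small in operator norm, and a few steps of the walk remove it. The walk on the new graph therefore spreads out more than the walk on the old one, by a factor $n^{\Omega(1)}$. This can happen only a constant number of times.

To keep the error relative, we renormalize by the new degrees in each round. Vertices that have lost almost all of their degree would undo the progress, so we peel them off privately. The peeled edges consist of a small fraction of the graph, on which we start afresh, and a part of low arboricity, which is described well by its degrees.

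**Related Work.** Private cut release was studied by Gupta, Roth, and Ullman [10] and Blocki et al. [3]. Eliáš et al. [7] obtained purely additive error $\tilde O(\sqrt{mn})$. With relative error allowed, Aamand et al. [1] reached $n^{1.25+o(1)}$ in polynomial time. This was followed by the spectral amplification approach of Fan et al. [9], and then by the bounds $\tilde O(n)$ of Eliáš et al. [8] and $O(n\log n)$ of Liu and Meng [16]. The last paper also proves a matching lower bound. Liu, Upadhyay, and Zou [17] gave almost linear time sanitizers whose error grows with the degrees.

We take our question from [22], but we use none of its theorems. As written, its sanitizer publishes $\Gamma^\top L\Gamma/n$ for a Gaussian matrix $\Gamma$, and the law of this matrix depends only on the spectrum of $L$.

Several of our tools are known.

- Noisy projections that preserve distances are due to Kenthapadi et al. [13]. Power iteration with noise scaled to the largest entry is due to Hardt and Roth [12] and Hardt and Price [11].
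- Sparsifying powers of a graph by sampling walks appears in [4, 18].
- Sampling followed by suppression of rare items is known to give privacy [15].
- Peeling with noisy thresholds is used for private core decomposition [5].
- Hölder estimates for operator roots go back to [2].

Our contribution is the heavy/light recursion and its measure of progress.

**Organization of the paper.** Section 2 collects definitions and tools. Section 3 analyzes one round of projection and sampling. Section 4 builds the sanitizer and proves Theorem 1. Section 5 treats weights, and Section 6 lists open problems.

## 2 Preliminaries, Notations, and Basic Definitions

Fix $J=\lceil22/\beta\rceil$ and set

$$\ell=2J+1,\qquad H=2J^2,\qquad K=n^{1/J},\qquad \eta=K^{-1/(3H)},$$

$$\sigma=K^4/\varepsilon,\qquad \omega=K^{20}/\varepsilon,\qquad k=\lceil K^{14}\rceil,\qquad q=K^2/\omega,\qquad \kappa_j=K^{-j}/\sqrt\omega .$$

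Here $\sigma$ bounds the noise, $\omega$ is the least degree of a graph on which we walk, and $H$ bounds the depth of the recursion. Constants in $O(\cdot)$ depend only on $J$, and $n$ is large in terms of $J$. A probability is *negligible* if it is $O(n^2e^{-K})$.

### 2.1 Privacy and Utility

Graphs may have parallel edges but no loops. The *distance* between two graphs is the number of edge insertions and deletions that turn one into the other. For random variables, write $X\lesssim_{\varepsilon,\delta}X'$ if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$.

**Definition 1.** *A sanitizer $\mathcal K$ is $(\varepsilon,\delta)$-DP if $\mathcal K(G)\lesssim_{\varepsilon,\delta}\mathcal K(G')$ whenever $G$ and $G'$ are at distance at most one.*

**Definition 2.** *A symmetric matrix $M$ is a $(\gamma,\tau)$-estimate of $L$ if $\pm(M-L)\preceq\gamma(L+\tau I)$.*

We use three standard facts [6]. Laplace noise of scale $\Delta/\varepsilon_0$ makes a query of $\ell_1$-sensitivity $\Delta$ $(\varepsilon_0,0)$-private. For $\varepsilon_0<1$, Gaussian noise of standard deviation exceeding $\Delta\sqrt{2\ln(1.25/\delta_0)}/\varepsilon_0$ makes a query of $\ell_2$-sensitivity $\Delta$ $(\varepsilon_0,\delta_0)$-private. Privacy parameters add under adaptive composition.

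We also need composition in the presence of secret random states. Consider an algorithm with $N$ stages. A *public* stage appends a random message to the transcript and then updates the secret state deterministically. A *hidden* stage updates the secret state at random.

**Lemma 1.** *Fix two inputs. Let $\mathcal G_0,\dots,\mathcal G_N$ be sets of triples (first state, second state, common transcript), with the initial triple in $\mathcal G_0$. Suppose that the following hold from every triple in $\mathcal G_{j-1}$.*

- *If stage $j$ is public, the two messages satisfy $\lesssim_{\varepsilon_0,\delta_0}$. Moreover, giving the first run's message to both runs leads into $\mathcal G_j$ with probability at least $1-\delta_0$.*
- *If stage $j$ is hidden, some coupling leads into $\mathcal G_j$ with probability at least $1-\delta_0$.*

*Then the final transcripts satisfy $\lesssim_{N\varepsilon_0,\,2N\delta_0}$.*

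*Proof.* Fix an event, and let $f_j,f_j'$ be its conditional probabilities in the two runs after stage $j$. We show by backward induction that on $\mathcal G_j$,
$$f_j\le g_j+2(N-j)\delta_0,\qquad\text{where } g_j=\min\{1,e^{(N-j)\varepsilon_0}f_j'\}.$$
This is clear for $j=N$. From a triple in $\mathcal G_{j-1}$ we get $f_{j-1}\le\mathbb E g_j+(2(N-j)+1)\delta_0$. In a hidden stage, $\mathbb Eg_j\le e^{(N-j)\varepsilon_0}f'_{j-1}$. In a public stage, the expectation is over the first run's message. Since $0\le g_j\le1$, replacing it by the second run's message costs a factor $e^{\varepsilon_0}$ and an additive $\delta_0$. Together with $f_{j-1}\le1$, this completes the induction. $\square$

### 2.2 Linear Algebra

The next lemma inverts an odd power while keeping the error relative.

**Lemma 2.** *There is an explicit polynomial $\varphi$ of degree at most $1/\eta+3$ with the following property. Let $A$ be symmetric with $\|A\|\le1$. Let $X=I-A^\ell$ and $Y=X+Z$, where $0\prec Z\preceq I$. If $\pm(\hat X-X)\preceq\gamma Y$ and $\eta\le\gamma\le1/3$, then*
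$$\pm\big(\varphi(\hat X)-(I-A)\big)\preceq O(\gamma^{1/(2\ell)})\,Y .$$

*Proof.* The real $\ell$-th root satisfies
$$y^{1/\ell}=c_\ell\int_0^\infty s^{1/\ell}\,\mathrm{Re}\,\frac1{y+is}\,ds$$
for a constant $c_\ell>0$, by the substitution $s\mapsto|y|s$. If two symmetric matrices differ by $\Delta$ in norm, their resolvents at $\pm is$ differ by at most $\min\{2/s,\Delta/s^2\}$. Integrating, their roots differ by $O(\Delta^{1/\ell})$.

Define the polynomials $\pi_1(a)=1+a+\dots+a^{\ell-1}$ and $\pi_2(a)=(\ell-\pi_1(a))/(1-a)$. Because $\ell$ is odd, $\pi_1\ge1/2$ on $\mathbb R$. For $x\in[-1,3]$ put $a=(1-x)^{1/\ell}$ and $h(x)=\pi_2(a)/(\ell\pi_1(a)^2)$. Since $x=(1-a)\pi_1(a)$, we have
$$1-a=x/\ell+x^2h(x).$$

Matrix polynomials are Lipschitz on bounded sets, and inversion is Lipschitz on matrices $\succeq I/2$. Hence $h$ is Hölder of exponent $1/\ell$ on symmetric matrices with spectrum in $[-1,3]$. In particular, its Bernstein polynomial $g$ of degree $\lceil1/\eta\rceil$ on this interval has uniform error $O(\eta^{1/(2\ell)})$. Set $\varphi(x)=x/\ell+x^2g(x)$.

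We have $0\preceq X\preceq2I$ and $\|\hat X-X\|\le3\gamma\le1$. Therefore $\|g(\hat X)-h(X)\|=O(\gamma^{1/(2\ell)})$. Write $X=Y^{1/2}BY^{1/2}$ and $\hat X=Y^{1/2}\hat BY^{1/2}$, so that $\|B\|\le1$ and $\|\hat B-B\|\le\gamma$. Then
$$Y^{-1/2}\big(\varphi(\hat X)-(I-A)\big)Y^{-1/2}=\frac{\hat B-B}\ell+\hat BY^{1/2}g(\hat X)Y^{1/2}\hat B-BY^{1/2}h(X)Y^{1/2}B .$$
Since $\|Y\|\le3$, the right side has norm $O(\gamma^{1/(2\ell)})$. $\square$

### 2.3 Gaussian and Poisson Distributions

Let $\Gamma$ be a standard Gaussian matrix with $k$ columns, and let $x,y$ be fixed. The JL lemma and polarization give, except with probability $O(e^{-K})$,

$$\|\Gamma^\top x\|\le2\sqrt k\,\|x\|,\qquad \big|\langle\Gamma^\top x,\Gamma^\top y\rangle/k-\langle x,y\rangle\big|=O(\sqrt{K/k})\,\|x\|\|y\|. \tag{2}$$

Let $N=(N_e)$ be independent Poisson variables with means $\lambda_e$. Let $X_e$ be symmetric $n\times n$ matrices with $\|X_e\|\le R$ and $\|\sum_e\lambda_eX_e^2\|\le v$. The matrix Bernstein inequality [21], applied to binomial approximations, gives

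$$\Pr\Big[\Big\|\sum_e(N_e-\lambda_e)X_e\Big\|>x\Big]\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big). \tag{3}$$

**Lemma 3.** *Let $N,N'$ be vectors of independent Poisson variables with positive means $\lambda,\lambda'$, where $|\lambda'_e-\lambda_e|\le\alpha\lambda_e$. Let $p\ge1$ satisfy $p\alpha\le1/4$ and $3p^2\alpha\|\lambda-\lambda'\|_1\le1$. Then $N\lesssim_{\varepsilon_0,\,e^{1-p\varepsilon_0}}N'$ for every $\varepsilon_0>0$.*

*Proof.* Put $x_e=\lambda'_e/\lambda_e-1$, and let $\Lambda$ be the log-likelihood ratio of the first law to the second. Taylor's theorem gives $(1+x)^{-p}\le1-px+3p^2x^2$ for $|x|\le\alpha$. Under the first law,
$$\mathbb Ee^{p\Lambda}=\exp\sum_e\lambda_e\big((1+x_e)^{-p}-1+px_e\big)\le\exp\big(3p^2\alpha\|\lambda-\lambda'\|_1\big)\le e .$$
Markov's inequality now gives $\Pr[\Lambda>\varepsilon_0]\le e^{1-p\varepsilon_0}$. $\square$

### 2.4 Graph Theory

We write $m(G)$ for the number of edges of $G$ and $A_G$ for its adjacency matrix. If $\chi_S$ is the indicator of $S$, then $\Phi_G(S)=\chi_S^\top L_G\chi_S$. For a symmetric nonnegative matrix $W$, its Laplacian is $L_W=\mathrm{diag}(W\mathbf 1)-W$.

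**Sparsification.** Given a graph $Q$, one can compute a weighted graph $\tilde Q$ with $\tilde O(n/\eta^2)$ edges and $\pm(L_{\tilde Q}-L_Q)\preceq\eta L_Q$. This takes time $\tilde O((m(Q)+n)/\eta^2)$ and succeeds with probability $1-n^{-2}$ [19, 20]. We apply this only to graphs that are already public. On secret graphs we use plain sampling.

**Lemma 4.** *Let $W_0$ be the restriction of $W$ to a set of pairs, and let $r\ge q$. Let $Q$ have independently $\mathrm{Poisson}(rW_0(e))$ copies of each pair $e$. Except with negligible probability,*
$$\pm(L_Q/r-L_{W_0})\preceq\eta(L_W+\omega I).$$

*Proof.* Let $Y=L_W+\omega I$, and let $L_e$ be the Laplacian of the single edge $e$. Apply (3) to $X_e=Y^{-1/2}L_eY^{-1/2}/r$. We may take $R=v=2/K^2$, and the exponent is at least $\eta^2K^2/6\ge K$. $\square$

**Random Walks.** Let $C$ be a graph on a nonempty vertex set $U$, with minimum degree at least $\omega$. An integer vector $d$ is *admissible* if $\deg_C(u)\le d_u\le\deg_C(u)+4\sigma$ for all $u\in U$. Put
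$$D=\mathrm{diag}(d),\qquad P=I-D^{-1}L_C,\qquad \mathrm{vol}=\sum_ud_u\le4m(C).$$
Then $P$ is the random walk on $C$ padded with loops to degree $d$. It is stochastic, and $DP$ is symmetric.

We use the norm $\|x\|_d^2=\sum_ud_ux_u^2$, its operator norm $\|\cdot\|_{d\to d}$, and
$$\|N\|_{d\to\infty}=\max_u\Big(\sum_vN(u,v)^2/d_v\Big)^{1/2}.$$
These satisfy
$$\|PN\|_{d\to\infty}\le\|N\|_{d\to\infty},\qquad \|NE\|_{d\to\infty}\le\|N\|_{d\to\infty}\|E\|_{d\to d},\qquad \|I\|_{d\to\infty}\le\kappa_0 .$$

**Definition 3.** *The walk $P$ is $i$-flat if $\|P^j\|_{d\to\infty}\le p_j:=\kappa_i+\kappa_j$ for all $j\ge0$.*

Every such walk is $0$-flat. For all $a,b\ge0$ we have

$$p_ap_b\le(3\kappa_i+\kappa_{a+b})/\sqrt\omega\le3K\,p_{a+b+1}/\sqrt\omega. \tag{4}$$

## 3 The Basic Step

In this section $C$ and an admissible $d$ are fixed, and $P$ is $i$-flat for some $0\le i<J$. Write $\kappa=\kappa_i$. Define
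$$W=DP^\ell,\qquad \rho(u,v)=\frac{W(u,v)}{d_ud_v}.$$
The matrix $W$ is symmetric with row sums $d$. Since $\ell=2J+1$,

$$\rho=(P^JD^{-1/2})(P^{J+1}D^{-1/2})^\top. \tag{5}$$

The rows of both factors have Euclidean norm at most $2\kappa$.

---

**Input.** A secret graph $C$, a public vector $d$, and an index $i$.

1. Let $\Gamma,\Gamma_0,\dots,\Gamma_J$ be independent standard Gaussian $|U|\times k$ matrices, and let $F_0=D^{-1/2}\Gamma/\sqrt k$. For $j=0,\dots,J$, let $r_j$ be the largest row norm of $F_j$ and set
$$F_{j+1}=PF_j+\sigma r_jD^{-1}\Gamma_j .$$
Publish $F_0,\dots,F_{J+1}$. A pair $u<v$ is *heavy* if $\langle F_J(u),F_{J+1}(v)\rangle\ge\kappa^2/K^6$, and *light* otherwise.
2. Draw $\mathrm{Poisson}(q\cdot\mathrm{vol}/2)$ walks of length $\ell$, each starting at $u$ with probability $d_u/\mathrm{vol}$. Publish the graph $Q$ that has one edge for each walk whose endpoints form a heavy pair.
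3. Draw $\mathrm{Poisson}(\mathrm{vol}/2)$ further walks. Return, in secret, the graph $G^+$ that has one edge for each walk whose endpoints form a light pair.

**Fig. 1.** The Basic Step

---

Let $W_{\rm h}$ and $W_{\rm l}$ be the restrictions of $W$ to heavy and light pairs. Then $L_W=L_{W_{\rm h}}+L_{W_{\rm l}}$. Given Step 1, the multiplicities in $Q$ and $G^+$ are independent Poisson variables with means $qW_{\rm h}$ and $W_{\rm l}$.

**Theorem 2.** *Except with negligible probability, the basic step takes time $O((m(C)+n)k)$ and the following hold.*

*(a) Heavy pairs have $\rho\ge\kappa^2/(2K^6)$, and light pairs have $\rho\le2\kappa^2/K^6$.*

*(b) Both $\pm(L_Q/q-L_{W_{\rm h}})$ and $\pm(L_{G^+}-L_{W_{\rm l}})$ are $\preceq\eta(L_W+\omega I)$.*

*(c) We have $m(G^+)\le\mathrm{vol}$. Moreover, $\|B^{-1/2}(A_{G^+}-W_{\rm l})B^{-1/2}\|\le1/(2K)$, where $B=\mathrm{diag}(\max\{d_u/K,\omega\})$.*

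*The probability bounds for (b) and (c) hold conditionally on any outcome of Step 1.*

*Proof.* We have
$$F_j-P^jF_0=\sum_{a<j}\sigma r_aP^{j-1-a}D^{-1}\Gamma_a .$$
By (2), the rows of $P^jF_0$ have norm at most $2p_j$, and the rows of $P^bD^{-1}\Gamma_a$ have norm at most $2\sqrt k\,p_b/\sqrt\omega$. Assume inductively that $r_a\le3p_a$ for $a<j$. By (4), the rows of $F_j-P^jF_0$ have norm at most
$$18j\,\sigma\sqrt k\,K\,p_j/\omega=O(K^{-8})\,p_j .$$
This also gives $r_j\le3p_j$. By (2) and (5), every inner product in Step 1 is therefore within $O(K^{-6.5})\kappa^2$ of $\rho(u,v)$. This proves (a).

Part (b) is Lemma 4. A Poisson tail bound shows that each batch has at most $\mathrm{vol}$ walks, since $\mathrm{vol}\ge\omega$. For the rest of (c), apply (3) to
$$X_{uv}=(\chi_u\chi_v^\top+\chi_v\chi_u^\top)/\sqrt{B_{uu}B_{vv}} .$$
We may take $R=1/\omega$ and $v=K/\omega$, because row $u$ of $W_{\rm l}$ sums to at most $d_u\le KB_{uu}$. The exponent is $\Omega(\omega/K^3)$.

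Finally, each product $PF_j$ costs $O((m(C)+n)k)$, and drawing and classifying a walk costs $O(k)$. $\square$

The next lemma provides our measure of progress.

**Lemma 5.** *Assume (a) and (c). Let $C^+$ be a nonempty induced subgraph of $G^+$ in which every vertex $u$ has degree at least $\max\{d_u/K,\omega\}$. Then, for every admissible $d^+$, the walk $P_+$ on $C^+$ is $(i+1)$-flat.*

*Proof.* Restrict all matrices to the vertices of $C^+$. Let $D_+=\mathrm{diag}(d^+)$, $\bar P=D_+^{-1}W_{\rm l}$, and $E=P_+-\bar P$. By (a) and $d^+\ge d/K$,
$$\|\bar P\|_{d^+\to\infty}^2\le\max_{u,v}\frac{W_{\rm l}(u,v)}{d_u^+d_v^+}\cdot\max_u\frac{\sum_vW_{\rm l}(u,v)}{d_u^+}\le\frac{2\kappa^2}{K^4}\cdot K .$$

The matrix $D_+E$ equals $A_{G^+}-W_{\rm l}$ plus a diagonal matrix with entries in $[0,4\sigma]$. Since $D_+\succeq B$, part (c) gives
$$\|E\|_{d^+\to d^+}\le\frac1{2K}+\frac{4\sigma}\omega\le\frac1K .$$

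Now use the identity $P_+^j=E^j+\sum_{a<j}P_+^{\,j-1-a}\bar PE^a$. It yields
$$\|P_+^j\|_{d^+\to\infty}\le\kappa_j+2\|\bar P\|_{d^+\to\infty}\le\kappa_j+\kappa/K .\qquad\square$$

We turn to privacy. Only the first of the two graphs is assumed to have a flat walk.

**Theorem 3.** *Let $C'$ be a graph on $U$ with $\deg_{C'}\le d$ and distance at most $s$ from $C$, where $K\le s\le K^2$. Run the basic step on both graphs with the same $d$ and $i$.*

*(i) The outputs of Step 1 satisfy $\lesssim_{\varepsilon/K,\delta_0}$ with $\delta_0$ negligible.*

*(ii) Given a common output of Step 1, the two returned graphs can be coupled to be within distance $16\ell s$, except with probability $e^{-K}$.*

*(iii) Given a common output of Step 1 for which (a) holds for $C$, we have $Q\lesssim_{\varepsilon/K,\,e^{1-K}}Q'$.*

*Proof.* (i) Given $F_j$, the matrix $F_{j+1}$ is a function of $L_CF_j-\sigma r_j\Gamma_j$. One edge changes $L_CF_j$ by at most $2\sqrt2\,r_j$ in Frobenius norm. So each of the $J+1$ products is a Gaussian mechanism with parameters $(O(\varepsilon K^{-3/2}),e^{-K})$.

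(ii) Let $\Delta=P'-P=D^{-1}(L_C-L_{C'})$. Then

$$P'^j-P^j=\sum_{a<j}P^{j-1-a}\Delta P'^a. \tag{6}$$

We have $d^\top P=d^\top$ and $P'\mathbf 1=\mathbf 1$. The absolute values of the entries of $L_C-L_{C'}$ sum to at most $4s$. Hence

$$\sum_{u<v}|W(u,v)-W'(u,v)|\le2\ell s. \tag{7}$$

Couple the Poisson multiplicities so that their differences are Poisson. The distance is then Poisson with mean at most $2\ell s$. It exceeds $16\ell s\ge e^2\cdot2\ell s$ with probability at most $e^{-16\ell s}$.

(iii) For every $x$ we have $\|\Delta x\|_d\le3s\|x\|_\infty/\sqrt\omega$. Assume inductively that $\|P'^a\|_{d\to\infty}\le2p_a$ for $a<j$. Then (6) and (4) give, for $j\le J+1$,
$$\|P'^j-P^j\|_{d\to\infty}\le18jsK\,p_j/\omega=O(K^3/\omega)\,p_j ,$$
which continues the induction. By (5), $|\rho-\rho'|=O(K^3\kappa^2/\omega)$ in every entry. By (a), the means of the multiplicities in $Q$ and $Q'$ therefore have relative difference at most
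$$\alpha=O(K^9/\omega)=O(\varepsilon K^{-11}).$$
By (7), their $\ell_1$ distance is at most $2\ell sq=O(\varepsilon K^{-16})$. Lemma 3 applies with $p=K^2/\varepsilon$ and $\varepsilon_0=\varepsilon/K$. $\square$

## 4 Sanitizer for Arbitrary Graphs

Throughout this section, each $Z_u$ is a fresh Laplace variable of scale $K^3/\varepsilon$. Thus $\Pr[|Z_u|>\sigma]=e^{-K}$.

### 4.1 Private Peeling

The procedure $\mathsf{Peel}(G,b)$ takes public numbers $b_u\ge\omega$ and draws thresholds $t_u=b_u+\sigma+Z_u$. It repeatedly deletes a vertex $u$ whose current degree is below $t_u$. It publishes only the surviving set $U$. In secret, it returns the *core* $C=G[U]$ and the graph $R$ of all other edges. This takes linear time.

**Lemma 6.** *Except with negligible probability, every $u\in U$ has degree at least $b_u$ in $C$, and $R$ has an orientation with out-degrees at most $2b_u$. On inputs at distance at most $K^2$, the published sets satisfy $\lesssim_{2\varepsilon/K,\,0}$.*

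*Proof.* If all $|Z_u|\le\sigma$, then $b_u\le t_u\le2b_u$. Orient each edge of $R$ away from the endpoint that was deleted first. This proves the first claim.

Call a set *valid* for $(G,t)$ if each of its vertices $u$ has degree at least $t_u$ inside it. A union of valid sets is valid. So the output is $U$ exactly when $U$ is valid and no proper superset is. Let $\mathcal T_G$ be the set of threshold vectors that give a fixed output $U$, and let $G'=G+e$.

Suppose first that $e\subseteq U$. A superset of $U$ is valid for $(G,t)$ exactly when it is valid for $(G',t+\chi_e)$. Hence $\mathcal T_{G'}=\mathcal T_G+\chi_e$.

Suppose next that $e\not\subseteq U$. The validity of $U$ does not depend on $e$, and sets that are valid in $G$ are valid in $G'$. Hence $\mathcal T_{G'}\subseteq\mathcal T_G$. Conversely, let $t\in\mathcal T_G$ and $t'=t+\chi_{e\setminus U}$. Then $U$ is valid for $(G',t')$. Any superset that is valid for $(G',t')$ is also valid for $(G,t)$: the vertices of $U$ already meet their thresholds inside $U$, and the shift compensates the others for the loss of $e$. Hence $t'\in\mathcal T_{G'}$.

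In each case, a translation of $\ell_1$ norm at most 2 maps either set into the other. Their probabilities differ by a factor of at most $e^{2\varepsilon/K^3}$. Apply this at most $K^2$ times. $\square$

### 4.2 The Sanitizer and its Privacy

---

**Procedure** $\mathsf{Release}(G,\theta,a)$. The sanitizer calls $\mathsf{Release}(G,K\omega,0)$.

1. Let $(C_0,R_0)=\mathsf{Peel}(G,b)$ with all $b_u=8\theta$. Publish the diagonal matrix $\tilde D$ with entries $\deg_{R_0}(u)+Z_u$. If $a=2J$, return.
2. Put $\theta_i=\eta^{3i}\theta$. For $i=0,\dots,J-1$, as long as $C_i$ has a vertex:
   - Publish $d_u=\lceil\deg_{C_i}(u)+2\sigma+Z_u\rceil$ for the vertices of $C_i$. Abort if some $d_u<\max\{1,\deg_{C_i}(u)\}$. Put $d_u=0$ for all other vertices.
   - Run the basic step on $(C_i,d,i)$. It publishes $Q_i$ and returns $G^+$.
   - Let $(C_{i+1},R_{i+1})=\mathsf{Peel}(G^+,b)$ with $b_u=\max\{d_u/K,\theta_{i+1}\}$.
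   - Call $\mathsf{Release}(R_{i+1},\theta_{i+1},a+1)$.

The final summary consists of the published sets, the matrices $\tilde D$, the vectors $d$, and a sparsifier $\tilde Q_i$ of each $Q_i$.

**Fig. 2.** Sanitizer for Arbitrary Graphs

---

There are $O(1)$ calls. Every graph that occurs is obtained from the input through at most $H=2J^2$ basic steps. Hence every threshold parameter is at least $\eta^{3H}K\omega=\omega$.

Call a stage *successful* if the relevant one of the following holds:

- the two structural conclusions of Lemma 6;
- the entries of $\tilde D$ are within $\sigma$ of the degrees of $R_0$;
- $\deg_{C_i}+\sigma\le d\le\deg_{C_i}+4\sigma$ on the vertices of $C_i$;
- the conclusions of Theorem 2(a)–(c) that concern that stage.

While all stages are successful, Lemma 5 shows by induction that the walk on $C_i$ is $i$-flat. So Theorem 2 applies, and the next stage fails with negligible probability.

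**Lemma 7.** *On inputs at distance at most $K$, the transcripts satisfy $\lesssim_{O(\varepsilon/K),\,\delta}$ with $\delta$ negligible.*

*Proof.* Apply Lemma 1, padding to a fixed number of stages. A triple is good if two conditions hold. All stages of the first run so far are successful. Corresponding graphs obtained through $j$ basic steps are within distance $(16\ell)^jK$, which is at most $K^2$.

Peeling is covered by Lemma 6, and splitting two graphs along the same set does not increase their distance. The degree vectors have $\ell_1$-sensitivity at most $2K^2$, so they are covered by the Laplace mechanism. Since $\sigma\ge K^2$, a vector $d$ that is successful for the first run also dominates the degrees in the second run. Thus neither run aborts, and Theorem 3 covers the three stages of the basic step. $\square$

**Lemma 8.** *Suppose that the input has $m\le\sigma n^2$ edges and that all stages are successful. Then every graph that occurs has $O(m)$ edges. Moreover, every core on which no basic step is run is empty.*

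*Proof.* We have $m(G^+)\le\mathrm{vol}\le4m(C_i)$, which proves the first claim. Two kinds of cores remain to be checked.

Suppose that some $C_J$ is nonempty. By Lemma 5, its walk is $J$-flat with respect to its true degrees. Applying $P^j$ to $\mathbf 1$ gives $1\le(\kappa_J+\kappa_j)\sqrt{2m(C_J)}$ for all $j$. Hence $2m(C_J)\ge\kappa_J^{-2}=\omega n^2$. This contradicts $m(C_J)=O(\sigma n^2)$.

Now consider the first core $C'$ of the call on $R_{i+1}$, and let $U'$ be its vertex set. Its minimum degree gives $m(C')\ge4\theta_{i+1}|U'|$. The orientation of $R_{i+1}$ gives
$$m(C')\le2\,\mathrm{vol}/K+2\theta_{i+1}|U'|,$$
where $\mathrm{vol}$ refers to $C_i$. Therefore $m(C')\le4\,\mathrm{vol}/K=O(m(C_0)/K)$. At depth $a=2J$, the first core thus has $O(m/n^2)=O(\sigma)$ edges. A nonempty core has at least $\omega$ edges, so this core is empty. $\square$

### 4.3 Answering Cut Queries

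The analyst assigns a matrix to each core and to each call, from the bottom up. A core on which no basic step was run gets the zero matrix. For the other cores, with $D$ the degree matrix published for $C_i$, put

$$N_i=L_{\tilde Q_i}/q+M(C_{i+1})+M(R_{i+1}),\qquad M(C_i)=D^{1/2}\,\varphi\big(D^{-1/2}N_iD^{-1/2}\big)\,D^{1/2}. \tag{8}$$

Here $N_i$ is restricted to the vertices of $C_i$, and $M(C_i)$ is extended by zeros. A call on a graph $G$ gets the matrix $M(G)=\tilde D+M(C_0)$.

*Proof of Theorem 1.* The summary is a post-processing of the transcript, so privacy follows from Lemma 7. With probability at least $1-1/n$, all stages and all sparsifications succeed and the time bounds of Theorem 2 hold. Assume this from now on.

*Efficiency.* By Theorem 2 and Lemma 8, the curator takes time $O((m+n)K^{14})$. The summary has size $\tilde O(n/\eta^2)$. Evaluating (8) on a vector by Horner's rule uses each published matrix $O(\eta^{-H})=O(K^{1/3})$ times. The coefficients of $\varphi$ are computed in time $O(\eta^{-2})$. These bounds are within those claimed, since $K^{22}\le n^\beta$.

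*The peeled part.* Consider a call with parameter $\theta$. Let $R=R_0$, and let $D_R$ be its true degree matrix. The graph $R$ has an orientation with out-degrees at most $16\theta$. Summing $2|x_ux_v|\le\eta x_v^2+x_u^2/\eta$ over the arcs $u\to v$ gives
$$\pm A_R\preceq\eta D_R+(16\theta/\eta)I .$$
In particular, $(1-\eta)D_R\preceq L_R+(16\theta/\eta)I$. It follows that

$$\pm(\tilde D-L_R)\preceq2\eta L_R+(32\theta+16\theta/\eta+\sigma)I\preceq2\eta\,(L_R+\theta\eta^{-3}I). \tag{9}$$

Consequently, if $M(C_0)$ is a $(\gamma,\theta)$-estimate of $L_{C_0}$ with $\gamma\ge\eta$, then $M(G)$ is a $(3\gamma,\theta\eta^{-3})$-estimate of $L_G$.

*One basic step.* Note that $\theta_{i+1}\eta^{-3}=\theta_i$. Suppose that $M(C_{i+1})$ and $M(R_{i+1})$ are $(\gamma,\theta_i)$-estimates of their Laplacians, with $\eta\le\gamma\le1/24$. These two Laplacians sum to $L_{G^+}$. By Theorem 2(b), both $L_{G^+}$ and $L_{Q_i}/q$ are $\preceq2(L_W+\omega I)$. Adding the sampling, sparsification, and estimation errors gives
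$$\pm(N_i-L_W)\preceq8\gamma\,(L_W+\theta_iI).$$

Let $A=I-D^{-1/2}L_{C_i}D^{-1/2}$. This matrix is symmetric and similar to $P$, so $\|A\|\le1$. Also $D^{-1/2}L_WD^{-1/2}=I-A^\ell$. The core $C_i$ has minimum degree at least $\theta_i$, so $Z=\theta_iD^{-1}\preceq I$. Lemma 2 gives
$$\pm\big(M(C_i)-L_{C_i}\big)\preceq O(\gamma^{1/(2\ell)})\,(L_W+\theta_iI).$$
Since $1-x^\ell\le\ell(1-x)$ on $[-1,1]$, we have $L_W\preceq\ell L_{C_i}$. Thus $M(C_i)$ is an $(O(\gamma^{1/(2\ell)}),\theta_i)$-estimate of $L_{C_i}$.

*Conclusion.* By Lemma 8, the zero matrices at the bottom of the recursion are exact. We start from $\gamma=\eta$ and pass through at most $H$ basic steps. All intermediate values of $\gamma$ are $o(1)$. The top matrix is therefore a $(\gamma_*,\tau_*)$-estimate of $L_G$, with
$$\gamma_*=O\big(\eta^{(2\ell)^{-H}}\big),\qquad\tau_*=K\omega\eta^{-3}\le K^{22}/\varepsilon\le\tau .$$
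This proves (1) with $c=1/(4HJ(2\ell)^H)$. For this $c$ and large $n$, a negligible probability is at most $\exp(-n^c)$. $\square$

### 4.4 Answering (S,T)-cut Queries

For disjoint sets $S$ and $T$, the number of edges between them is $\Phi_G(S,T)=-\chi_S^\top L_G\chi_T$. Inequality (1) says that conjugating $M-L_G$ by $(L_G+\tau I)^{-1/2}$ gives a matrix of norm at most $n^{-c}$. Cauchy-Schwarz gives the following.

**Corollary 1.** *Whenever (1) holds, all disjoint $S$ and $T$ satisfy*
$$\big|\chi_S^\top M\chi_T+\Phi_G(S,T)\big|\le n^{-c}\sqrt{\big(\Phi_G(S)+\tau|S|\big)\big(\Phi_G(T)+\tau|T|\big)} .$$

*Remark 2.* An analyst who wants a synthetic graph can solve a semidefinite program for nonnegative weights $w$ with $\pm(M-L_w)\preceq2n^{-c}(L_w+\tau I)$. The input graph is feasible with slack, and every solution is an $(O(n^{-c}),\tau)$-estimate of $L_G$. This takes polynomial rather than almost linear time, but the curator takes no part in it.

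### 4.5 Comparison With Other Algorithms

Table 1 lists guarantees that hold for all cuts simultaneously. We take $\varepsilon$ and the relative error $\gamma$ to be constant and omit logarithmic factors. We write $\Delta$ for the maximum degree.

| Method | Relative error | Additive error for $S$ | Curator's time |
|---|---|---|---|
| Noise on every pair [10] | none | $\lvert S\rvert\sqrt n$ | $n^2$ |
| JL sanitizer [3] | $\gamma$ | $\lvert S\rvert\sqrt n$ | polynomial |
| Eliáš et al. [7] | none | $\sqrt{mn}$ | polynomial |
| Liu, Upadhyay, and Zou [17] | none | $\lvert S\rvert\Delta$ | $m+n$ |
| Aamand et al. [1] | $\gamma$ | $n^{1.25+o(1)}$ | polynomial |
| Eliáš et al. [8]; Liu and Meng [16] | $\gamma$ | $n$ | polynomial |
| Theorem 1 | $n^{-c}$ | $\lvert S\rvert n^\beta$ | $(m+n)n^\beta$ |

**Table 1.** Sanitizers for All Cut Queries.

For balanced cuts, [8, 16] have smaller additive error than we do, by a factor of about $n^\beta$, and they output a graph directly. Our bound is polynomially smaller than theirs when $|S|\le n^{1-2\beta}$.

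## 5 Weighted Graphs

Two graphs with nonnegative real weights are neighbors if they differ on one pair, by at most one. Let $m$ be the number of pairs of positive weight.

**Theorem 4.** *Theorem 1 holds for weighted graphs, with the curator's time replaced by $O((m/\varepsilon+n)n^\beta)$.*

*Proof.* We add two stages in front of the sanitizer. The first is the thresholding method of [14]. Add Laplace noise of scale $K/\varepsilon$ to each positive weight, and publish the pairs whose noisy weight is at least $K^3/\varepsilon$, with those noisy weights. If the differing pair is positive in both graphs, this is a post-processing of the Laplace mechanism. Otherwise its weight is at most one, and it is published with probability at most $e^{-K}$. So the stage is $(\varepsilon/K,e^{-K})$-private.

Except with negligible probability, the published weights have relative error $O(1/K)$ and all other weights are at most $2K^3/\varepsilon$.

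The second stage is hidden. It replaces each unpublished pair of weight $w_e$ by $\mathrm{Poisson}(w_e)$ parallel edges. Except with negligible probability, the resulting graph has at most $\sigma m\le\sigma n^2$ edges. By Lemma 4, its Laplacian is an $(\eta,\omega)$-estimate of the Laplacian of the unpublished part. For neighboring inputs, the two resulting graphs can be coupled to be within distance $K$, except with probability $e^{-K}$.

Run Figure 2 on this graph, and add to its matrix the Laplacian of a sparsifier of the published part. Lemmas 1 and 7 give privacy. Lemma 8 and Section 4.3 give utility. The time is $O((\sigma m+n)K^{14})$. $\square$

## 6 Open Problems

The first question is whether the factors $n^\beta$ can be made polylogarithmic while the curator stays fast. Our recursion cannot be deep, because every level takes a root of the accuracy. A way to pass between levels that loses accuracy only additively would remove this obstacle, and would also improve the constants.

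Our privacy proof uses $\delta>0$ for the Gaussian projections and for the sampled walks. We do not know whether the same time and accuracy are possible with $\delta=0$.

Finally, a query takes time $O(n^{1+\beta})$ even when $S$ is small. It would be useful to answer it in time close to $|S|$ while keeping the guarantee for all cuts.
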